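\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Spontaneous bottlenecks in Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a single input, the prior of a ReLU network is a mixture of priors of linear networks, indexed by the number of active units in each layer. Observing the output therefore selects among linear architectures. We determine which are selected when the hidden layers have a common large width and the number of outputs is proportional to that width. Although the posterior is symmetric in the layers, its samples need not be. Below a sharp threshold in the size of the target, exactly one layer of a ReLU network becomes a bottleneck. For leaky ReLU networks with at least two hidden layers, this symmetry breaking can occur if and only if the leak slope is less than $((\sqrt5-1)/2)^5\approx0.0902$. For positive slopes below this value, the layers become sparse one at a time. The transition also constrains the prior: below the critical slope, the prior of a sufficiently wide deep network is not infinitely divisible, even though linear, shallow, very narrow, and infinitely wide networks all have infinitely divisible priors.
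\end{abstract}

\section{Introduction}

Infinitely wide Bayesian neural networks (BNNs) have Gaussian priors and fixed hidden representations \cite{neal}. One way to recover adaptable representations is to place a narrow bottleneck between wide layers \cite{aitchison,agrawal}. In those studies, the bottleneck is part of the design of the network.

Zavatone-Veth and Pehlevan \cite{zvp}, and independently Noci et al.\ \cite{noci}, computed the exact single-input prior of a finite ReLU network. It is a binomial mixture of the priors of linear networks of widths $k_1,k_2,\ldots$, where $k_\ell$ counts the active units in layer $\ell$. A ReLU network of uniform width $n$ thus contains bottleneck architectures among its mixture components. Their prior weights are exponentially small, and typical outputs come from the components with all $k_\ell\approx n/2$. Here, we ask whether inference can select a bottleneck. Our contributions are the following:
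\begin{itemize}
\item We find the large-width phase diagram of the posterior over the counts $k_\ell$, at every depth and leak slope (\S\ref{sec:phase}). A ReLU network fits a small target by forming exactly one bottleneck, at a uniformly random depth. A leaky network can break the symmetry between its layers exactly when its slope is below
\begin{align}
a_c=\omega^5=\frac{5\sqrt5-11}{2}=0.09016\ldots,\qquad \omega\equiv\frac{\sqrt5-1}{2}.
\end{align}
\item We find the scale at which the bottleneck has finitely many active units, and the limiting law of their number. We also transfer the phase diagram to scalar-output networks with high-dimensional inputs (\S\ref{sec:finite}, \S\ref{sec:scalar}).
\item We show that the transition prevents the prior from being infinitely divisible (\S\ref{sec:id}). This limits how far one can extend the observation in \cite{zvp} that the two-layer linear prior is a sum of independent Laplace variables.
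\end{itemize}
Large deviation principles for deep networks are known in much greater generality \cite{macci,vogel,andreis,papa}, and express the posterior through a variational problem. Our contribution is to solve that problem in a deep nonlinear model. To our knowledge, neither the transition nor its threshold has been described before.

\section{Preliminaries}\label{sec:prelim}

We consider a fully-connected network without biases, with $L=d-1$ hidden layers of width $n$, $n_0$ inputs, and $n_d$ outputs. Unless stated otherwise, $L\ge2$. For a fixed input $\mathbf x\ne\mathbf 0$, the preactivations are
\begin{align}
\mathbf h_1=W_1\mathbf x,\qquad \mathbf h_\ell=W_\ell\,\phi(\mathbf h_{\ell-1})\quad(\ell=2,\ldots,d),\qquad \phi(x)=\max\{x,ax\},
\end{align}
with independent weights $[W_\ell]_{ij}\sim\mathcal N(0,\sigma_\ell^2)$. The slope $a\in[0,1]$ interpolates between ReLU and linear networks.

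Given the previous layer, $\mathbf h_\ell$ is a non-negative multiple of a standard Gaussian vector $\mathbf g_\ell$, and these vectors can be taken to be independent. By homogeneity of $\phi$,
\begin{align}\label{eq:product}
\mathbf h_d=\varkappa\sqrt V\,\mathbf g_d,\qquad V=X_1\cdots X_L,\qquad X_\ell=\frac{\Vert\phi(\mathbf g_\ell)\Vert^2}{n},
\end{align}
where $\varkappa^2=\sigma_1^2\cdots\sigma_d^2\Vert\mathbf x\Vert^2n^L$ \cite{hn,zvp}. Let $k_\ell$ be the number of positive entries of $\mathbf g_\ell$. When $V>0$, this is the number of active units in layer $\ell$. Our results are simplest in terms of the \emph{activation odds} $R_\ell=k_\ell/(n-k_\ell)$.

We condition on $\mathbf h_d=\mathbf y$ for a target $\mathbf y\neq\mathbf 0$, whose size we measure by
\begin{align}
\tau=\frac{\Vert\mathbf y\Vert^2}{n_d\varkappa^2},\qquad\theta=\log\tau.
\end{align}
A typical draw from the prior has $\tau$ close to $\bar\tau=((1+a^2)/2)^L$. By \eqref{eq:product}, the posterior of the hidden layers is the prior reweighted by
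\begin{align}\label{eq:weight}
\exp\left(-\frac{n_d}{2}Q(\theta-\log V)\right),\qquad Q(u)=e^u-1-u,
\end{align}
where the weight is zero if $V=0$. In particular, $k_1,\ldots,k_L$ are exchangeable under the posterior. We let $n\to\infty$ with $n_d/n\to\alpha\in(0,\infty)$, holding $a$, $L$, and $\tau$ fixed. Limits in which the number of outputs grows with the width were studied in \cite{aitchison,yang}.

For $a<1$, a layer with odds $r\in(a,\infty)$ is described by two rational functions,
\begin{align}\label{eq:vF}
v(r)=\frac{(r^2-a^2)(r^3+a^2)}{(1-a^2)r^2(1+r)},\qquad F(r)=\frac{(1-r)(r^3+a^2)}{(1-a^2)r^2}.
\end{align}
The gain $v$ increases from $0$ to $\infty$, so we may use $r$ and $u=\log v(r)$ interchangeably as coordinates. We define the cost of a layer by
\begin{align}\label{eq:J}
J(u)=\log\frac{4(1-a^2)r^2}{(1+r)^2(r^2-a^2)}-F(r),\qquad\text{which satisfies}\qquad J'(u)=-F(r).
\end{align}
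Let $\Phi(\theta)$ be the minimum, and $\mathcal M(\theta)\subset\R^d$ the set of minimizers, of
\begin{align}\label{eq:energy}
H(\mathbf u)=\sum_{\ell=1}^LJ(u_\ell)+\alpha Q(u_d)\qquad\text{subject to}\qquad u_1+\cdots+u_d=\theta.
\end{align}
These formulas and the following standard reduction are derived in Appendix \ref{app:var}.

\begin{proposition}\label{prop:ldp}
Let $a<1$ and $\delta>0$. Outside an event of posterior probability exponentially small in $n$, the vector $(R_1,\ldots,R_L)$ lies within $\delta$ of the odds $(r_1,\ldots,r_L)$ of some $\mathbf u\in\mathcal M(\theta)$. The prior density of $\log(\Vert\mathbf h_d\Vert^2/n_d\varkappa^2)$ at $\theta$ is $\exp(-n\Phi(\theta)/2+o(n))$.
\end{proposition}

At a minimizer, there is a Lagrange multiplier $p<\alpha$ such that
\begin{align}\label{eq:stat}
F(r_1)=\cdots=F(r_L)=p,\qquad e^{u_d}=1-\frac p\alpha,\qquad \tau=\left(1-\frac p\alpha\right)\prod_{\ell=1}^Lv(r_\ell).
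\end{align}
We call the posterior \emph{balanced} if all the $R_\ell$ converge in probability to one constant.

\section{Exact phase diagram of the posterior}\label{sec:phase}

We now state our main results. Their proofs are in Appendices \ref{app:structure}--\ref{app:leaky}.

\subsection{ReLU networks with two hidden layers}

The simplest case already shows the mechanism. For $a=0$, we have $v(r)=r^3/(1+r)$ and $F(r)=r(1-r)$. With $L=2$, condition \eqref{eq:stat} says that either $r_1=r_2$ or $r_1+r_2=1$. The cost $J$ is concave for $r<1/2$, that is, when fewer than one third of the units are active. Two equal layers in this range can lower their total cost by moving apart while keeping $V$ fixed.

On the branch $r_1+r_2=1$, we have $p=r_1r_2$ and
\begin{align}
\tau=\left(1-\frac p\alpha\right)\frac{p^3}{2+p},\qquad H=2\log\frac{4}{2+p}-3p-\alpha\log\left(1-\frac p\alpha\right).
\end{align}
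For example, take $\alpha=1$ and $p=3/16$. Then $\tau\approx0.0098\,\bar\tau$, so the norm of the target is about one tenth of its typical value. In a posterior sample, one layer has a fraction $1/5$ of its units active and the other has a fraction $3/7$.

\subsection{General deep ReLU networks}

\begin{theorem}\label{thm:relu}
Let $a=0$, $L\ge2$, and $\alpha>0$. There is a threshold $\tau_1\in(0,\bar\tau)$ with the following properties.
\begin{enumerate}
\item For $\tau>\tau_1$, the posterior is balanced, with limiting odds at least $1/2$.
\item For $\tau<\tau_1$, the sorted odds converge in probability to
\begin{align}
(b,\,1-b,\,\ldots,\,1-b),
\end{align}
where $b<1/2$ is the smallest positive solution of
\begin{align}\label{eq:T}
\tau=T(b)\equiv\left(1-\frac{b(1-b)}{\alpha}\right)\frac{b^3}{1+b}\left(\frac{(1-b)^3}{2-b}\right)^{L-1}.
\end{align}
The position of the sparse layer is asymptotically uniform, and $b\le6/(5(L-1))$.
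\item The limiting odds are continuous across $\tau_1$ if and only if $L=2$ and $\alpha\ge35/104$. In that case, $\tau_1=(1-1/(4\alpha))\,\bar\tau/36$.
\end{enumerate}
\end{theorem}

A second bottleneck never forms, however small the fixed target. Below the threshold, shrinking the target makes the other $L-1$ layers \emph{more} active, and as $\tau\to0$ their odds return to the prior value of one.

\subsection{Deep leaky ReLU networks}

For general $a$, the curvature of $J$ is controlled by the identity
\begin{align}\label{eq:Fprime}
(1-a^2)\,r^3F'(r)=r^3(1-2r)-a^2(2-r).
\end{align}
For $0<a<a_c$, the right side has two roots $r_-<r_+$ in $(a,1/2)$. We say that the posterior has \emph{exactly $j$ bottlenecks} if the following holds for every sufficiently small $\delta>0$, with probability tending to one: exactly $j$ layers have $R_\ell<r_+-\delta$, and the odds of the remaining layers agree to within $\delta$. For $0<j<L$, the two groups are then separated by a gap. By exchangeability, each set of $j$ layers is equally likely to be the sparse group.

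\begin{theorem}\label{thm:leaky}
Let $L\ge2$.
\begin{enumerate}
\item If $a_c\le a\le1$, the posterior is balanced for every $\alpha$ and $\tau$.
\item If $0<a<a_c$, there is a number $\alpha_c(a)\in(0,3/11)$, independent of depth, such that:
\begin{enumerate}
\item For $\alpha\le\alpha_c(a)$, the posterior is balanced for every $\tau$.
\item For $\alpha>\alpha_c(a)$, there are thresholds $\infty=\tau_0>\tau_1>\cdots>\tau_L>\tau_{L+1}=0$ such that the posterior has exactly $j$ bottlenecks whenever $\tau_{j+1}<\tau<\tau_j$, for $j=0,\ldots,L$.
\end{enumerate}
The number $-\alpha_c(a)$ is the slope of the line that supports the graph of $J$ at two points.
\end{enumerate}
\end{theorem}

The commonly used slopes $0.01$ and $0.2$ lie on opposite sides of $a_c$. As $a\uparrow a_c$, the roots $r_\pm$ merge at $\omega^2$, where the fraction of active units is $(5-\sqrt5)/10$. Curiously, $1/a_c$ and this fraction are the critical activity and critical density of the hard hexagon model \cite{baxter}. We know of no reason for the coincidence.

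\section{Consequences of the transition}

\subsection{Bottlenecks of finite width}\label{sec:finite}

Equation \eqref{eq:T} gives $b\sim(\tau/2\bar\tau)^{1/3}$ as $\tau\to0$. This suggests that only finitely many units stay active when $\tau$ is of order $n^{-3}$, which we confirm in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let $a=0$ and $n_d/n\to\alpha>0$, and let $\tau$ depend on $n$ so that $n^3\tau/\bar\tau\to4z^2$ with $0<z<\infty$. Under the posterior, $\min_\ell k_\ell$ converges in law to a random variable $K$ with
\begin{align}
\mathbb P(K=k)\propto\frac{z^k}{k!\,\Gamma(k/2)}\qquad(k=1,2,\ldots),
\end{align}
and the odds of the other $L-1$ layers tend to one in probability.
\end{theorem}

The selected subnetwork thus has one finite layer among arbitrarily wide ones, like the architectures built by hand in \cite{aitchison,agrawal,zvp}.

\subsection{Scalar outputs and observation noise}\label{sec:scalar}

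Many outputs are not essential. A scalar-output network is almost surely linear near $\mathbf x$, and we may ask it to reproduce a given linear function there.

\begin{proposition}\label{prop:grad}
Let $a<1$ and $n_d=1$, and condition on $\nabla_{\mathbf x}h_d=\boldsymbol\beta\ne\mathbf 0$. At every width, the posterior law of $(k_1,\ldots,k_L)$ equals that of \S\ref{sec:prelim} for a network with $n_0$ outputs and $\tau=\Vert\boldsymbol\beta\Vert^2/(n_0\sigma_1^2\cdots\sigma_d^2n^L)$.
\end{proposition}

Theorems \ref{thm:relu}--\ref{thm:finite} therefore hold for this problem with $\alpha=\lim n_0/n$. Exact interpolation is not essential either. Suppose that $\mathbf y$ is observed with Gaussian noise of variance $\eta\varkappa^2$. For $a\ge a_c$, the differences $R_\ell-R_{\ell'}$ still tend to zero, for every $\eta$. Wherever Theorem \ref{thm:relu} or \ref{thm:leaky} gives between $1$ and $L-1$ bottlenecks, the gap between the two groups persists for small $\eta>0$. We prove these statements in Appendix \ref{app:grad}.

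\subsection{Infinite divisibility of the prior}\label{sec:id}

A distribution is infinitely divisible if, for every $m$, it is the law of a sum of $m$ i.i.d.\ terms. The Gaussian infinite-width prior has this property. So does the two-layer linear prior, by its description in \cite{zvp} as a Laplace sum. In Appendix \ref{app:id}, we show that the transition destroys it, even for a single output.

\begin{theorem}\label{thm:id}
The prior of $\mathbf h_d$ is infinitely divisible if $a=1$, if $L=1$, or if $n\le4$. If $0\le a<a_c$ and $L\ge2$, there is an $n_*(a,L)$ such that it is not infinitely divisible for any $n\ge n_*(a,L)$ and any $n_d$.
\end{theorem}

The first assertion follows quickly from classical results. For the second, we show that infinite divisibility would make a limiting free energy analytic, which symmetry breaking rules out. We do not claim a converse for $a_c\le a<1$.

\section{Related work}

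Our starting point is the mixture formula of \cite{zvp,noci}. The product representation \eqref{eq:product} and the sign-flip argument behind Proposition \ref{prop:grad} go back to Hanin and Nica \cite{hn}. Coulson and Wells \cite{coulson} use the same prior to study minimaxity and admissibility of Bayes estimators. The probability that some ReLU layer is entirely inactive was computed in \cite{lu}. Edgeworth-type expansions \cite{yaida,celli,nica} describe the bulk of the prior to polynomial accuracy in $1/n$, and so do not resolve the exponentially rare events considered here.

The closest rigorous results are the large deviation principles of Macci et al.\ \cite{macci}, Vogel \cite{vogel}, and Andreis et al.\ \cite{andreis}, and their application to posteriors by Papagiannouli et al.\ \cite{papa}. These allow several inputs, biases, and general activations. Proposition \ref{prop:ldp} is an elementary result of the same type, and we claim no novelty for it. Vogel plots the one-layer ReLU rate function, and \cite{papa} evaluates one-hidden-layer examples numerically. The transition needs at least two hidden layers.

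For deep linear networks, the posterior is governed by one chi-squared variable per layer \cite{li,hz}. The equivalent Wishart ansatz \cite{ewa} extends this description approximately to nonlinear networks trained on many examples. The cost of a chi-squared variable is the strictly convex function $Q$, so layers of equal width that are coupled through their product stay equal. We do not know whether the metastability reported at large depth in \cite{ewa} is related to our transition. Other work finds symmetry breaking among the units within a layer \cite{rubin,vanmeegen,twofluid}, or low-rank bottlenecks in very deep networks with weight decay \cite{jacot}.

Finally, \eqref{eq:energy} is the energy of a chain of springs of fixed total length. For bistable springs, the common tangent construction, the fact that at most one spring lies in the concave range, and one-at-a-time switching are familiar from mechanics; see Puglisi and Truskinovsky \cite{pt}. We borrow these ideas and prove the versions we need. The ReLU case resembles condensation in sums of random variables \cite{evans}.

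\section{Conclusions}

We have determined which active subnetworks explain an observation in a wide, deep leaky ReLU network. For slopes of at least $\omega^5$, the layers always share the required change of scale equally. For smaller slopes, a small target can be explained by a few sparse layers, and for ReLU by exactly one. Our analysis is restricted to one input, no biases, and fixed depth, and the width $n_*$ in Theorem \ref{thm:id} is not explicit. With several inputs, the layers are no longer exchangeable, and it would be interesting to know where the data then place the bottleneck.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\textbf{Supplemental Information}\end{center}

\section{Derivation of the variational principle}\label{app:var}

In the appendices, $a<1$ unless stated otherwise.

\subsection{The cost of one layer}

For a standard Gaussian $g$ and $t>-1$, let
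\begin{align}
\lambda(t)=-2\log\E e^{-t\phi(g)^2/2}=-2\log\frac{(1+t)^{-1/2}+(1+a^2t)^{-1/2}}{2}.
\end{align}
This function is analytic, with $\lambda''<0$. Under the law of $g$ tilted by $e^{-t\phi(g)^2/2}$, the odds of $g>0$ are
\begin{align}
r=\sqrt{\frac{1+a^2t}{1+t}},\qquad\text{so that}\qquad t=\frac{1-r^2}{r^2-a^2},\qquad1+t=\frac{1-a^2}{r^2-a^2}.
\end{align}
The map $t\mapsto r$ is a decreasing bijection from $(-1,\infty)$ to $(a,\infty)$. The tilted mean of $\phi(g)^2$ is
\begin{align}
\lambda'(t)=\frac{r}{1+r}\,\frac1{1+t}+\frac{1}{1+r}\,\frac{a^2}{1+a^2t}=v(r),
\end{align}
and $t\,v(r)=F(r)$. Thus $v$ is increasing, and its range is $(0,\infty)$ by \eqref{eq:vF}.

Cram\'er's theorem states that means of i.i.d.\ vectors whose moment generating function is finite near zero obey a large deviation principle, with good rate function given by the Legendre transform of the cumulant generating function \cite[Corollary 6.1.6]{dz}. At speed $n/2$, the rate function of $X_\ell$ is therefore $I(v)=\sup_t[\lambda(t)-tv]$. We have $I(v(r))=\lambda(t)-F(r)$ and $I'(v(r))=-t$, so $J(u)=I(e^u)$ satisfies \eqref{eq:J}. The function $I$ is analytic on $(0,\infty)$, has $I''>0$, and vanishes only at $v(1)=(1+a^2)/2$. As $v\downarrow0$, it increases to $I(0)$, which is $2\log2$ if $a=0$ and $\infty$ if $a>0$.

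Both $J$ and $Q$ are non-negative and diverge at $+\infty$. On a sublevel set of $H$, all coordinates are therefore bounded above, and the constraint in \eqref{eq:energy} then bounds them below, locally uniformly in $\theta$. It follows that $\mathcal M(\theta)$ is non-empty and compact. It is also upper semicontinuous: any neighborhood of $\mathcal M(\theta)$ contains $\mathcal M(\theta')$ for $\theta'$ close to $\theta$.

\subsection{Proof of Proposition \ref{prop:ldp}}\label{app:conc}

The pairs $(X_\ell,k_\ell/n)$ are independent under the prior. Each has good rate function
\begin{align}
\tilde I(v,\rho)=\sup_{s,t}\left[s\rho-tv-2\log\E\exp\left(\tfrac12s\mathbf 1_{g>0}-\tfrac12t\phi(g)^2\right)\right],
\end{align}
and $\min_\rho\tilde I(v,\rho)=I(v)$ by the contraction principle. For $v=v(r)$, choosing the corresponding $t$ and a small $s$ gives
\begin{align}
\tilde I(v,\rho)\ge I(v)+s\left(\rho-\frac r{1+r}\right)-\mathcal O(s^2).
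\end{align}
The minimum over $\rho$ is thus attained only at $\rho=r/(1+r)$. Consequently,
\begin{align}\label{eq:fullrate}
\sum_{\ell=1}^L\tilde I(v_\ell,\rho_\ell)+\alpha Q\bigl(\theta-\log(v_1\cdots v_L)\bigr)
\end{align}
has minimum $\Phi(\theta)$, attained exactly at the points $v_\ell=e^{u_\ell}$, $\rho_\ell=r_\ell/(1+r_\ell)$ with $\mathbf u\in\mathcal M(\theta)$.

Restricting to a neighborhood of a minimizer shows that the prior mean of \eqref{eq:weight} is at least $e^{-n\Phi/2+o(n)}$. For the upper bound, note that $V\mapsto Q(\theta-\log V)$ is continuous from $[0,\infty)$ to $[0,\infty]$. Truncate it at a finite level, apply Varadhan's upper bound \cite[\S4.3]{dz}, and let the level tend to infinity, using compactness of the sublevel sets of $\tilde I$. The contribution of any closed set is then at most $e^{-nm/2+o(n)}$, where $m$ is the infimum of \eqref{eq:fullrate} on that set. On the complement of an open neighborhood of the minimizers, $m>\Phi(\theta)$. This proves concentration.

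Finally, $\log(\Vert\mathbf g_d\Vert^2/n_d)$ has density
\begin{align}\label{eq:outdens}
u\mapsto c_n e^{-n_dQ(u)/2},\qquad c_n=\frac{(n_d/2e)^{n_d/2}}{\Gamma(n_d/2)}\sim\sqrt{\frac{n_d}{4\pi}}.
\end{align}
The density in the proposition is $c_n$ times the prior mean of \eqref{eq:weight}, which gives the second claim. \qed

\section{Structure of the minimizers}\label{app:structure}

\subsection{The critical slope}

\begin{lemma}\label{lem:convex}
If $a\ge a_c$, then $J$ is strictly convex. If $0<a<a_c$, there are $a<r_-<\omega^2<r_+<1/2$ such that, with $u_\pm=\log v(r_\pm)$, we have $J''<0$ on $(u_-,u_+)$ and $J''>0$ outside $[u_-,u_+]$. For $a=0$, the same sign pattern holds with $u_-=-\infty$ and $r_+=1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $J''$ has the sign of $-F'$. Differentiating $(1-a^2)F=r-r^2+a^2r^{-2}-a^2r^{-1}$ gives \eqref{eq:Fprime}. Its right side is negative for $1/2<r\le2$, and also for $r>2$, where $r^3(2r-1)>r-2$. For $r\le1/2$, it has the sign of $w(r)-a^2$, where
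\begin{align}
w(r)=\frac{r^3(1-2r)}{2-r},\qquad w'(r)=\frac{6r^2(r^2-3r+1)}{(2-r)^2}.
\end{align}
Thus $w$ increases from $w(0)=0$ to its maximum at $r=(3-\sqrt5)/2=\omega^2$, and then decreases to $w(1/2)=0$. Since $1-2\omega^2=\omega^3$ and $2-\omega^2=\omega^{-1}$, the maximum is $\omega^{10}=a_c^2$. For $0<a<a_c$, we have $r_->a$ because $w(r)\le r^3<a^2$ when $r\le a$.
\end{proof}

\subsection{Counting the sparse layers}

Now let $0\le a<a_c$, and define $N(\mathbf u)=\#\{\ell\le L:u_\ell<u_+\}$.

\begin{lemma}\label{lem:one}
At a minimizer, at most one of $u_1,\ldots,u_L$ lies in $(u_-,u_+)$, and those in $[u_+,\infty)$ are equal. For each $\theta$, at most one minimizer has $N=0$.
\end{lemma}

\begin{proof}
If two hidden coordinates lay in $(u_-,u_+)$, moving them by $+\epsilon$ and $-\epsilon$ would give a negative second variation. The other claims follow from \eqref{eq:stat}: on $[r_+,\infty)$, $F$ is strictly decreasing, and $(1-F/\alpha)v^L$ is strictly increasing wherever it is positive.
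\end{proof}

\begin{lemma}\label{lem:mono}
If $\theta<\theta'$, $\mathbf u\in\mathcal M(\theta)$, and $\mathbf u'\in\mathcal M(\theta')$, then $N(\mathbf u')\le N(\mathbf u)$.
\end{lemma}

\begin{proof}
Suppose that $j=N(\mathbf u)<N(\mathbf u')=j'$, and sort the hidden coordinates of both vectors in increasing order. Then $\Delta=u_{j+1}-u'_{j+1}>0$. Let $C$ consist of the index $d$ and of those $\ell\le L$ for which $u_\ell$ and $u'_\ell$ both lie in $(-\infty,u_-]$ or both lie in $[u_+,\infty)$. Note that $j+1\notin C$.

We claim that $u'_\ell<u_\ell$ for every $\ell\notin C$. All indices $\ell>j'$ belong to $C$. For $j<\ell\le j'$, we have $u'_\ell<u_+\le u_\ell$. For $\ell\le j<j'$, Lemma \ref{lem:one} gives $u'_\ell\le u_-$, so $\ell\notin C$ forces $u_\ell>u_-\ge u'_\ell$. This proves the claim, and hence
\begin{align}
G\equiv\sum_{\ell\in C}(u'_\ell-u_\ell)\ge\theta'-\theta+\Delta>\Delta.
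\end{align}
Set $s=\Delta/G\in(0,1)$. Exchange the $(j+1)$-th coordinates of the two vectors, and for $\ell\in C$ replace $(u_\ell,u'_\ell)$ by
\begin{align}
\bigl((1-s)u_\ell+su'_\ell,\ su_\ell+(1-s)u'_\ell\bigr).
\end{align}
Both coordinate sums are unchanged. The exchange preserves $H(\mathbf u)+H(\mathbf u')$. The replacement strictly lowers it, because each pair lies in an interval on which its cost is strictly convex, and at least one pair is unequal. This contradicts minimality.
\end{proof}

\section{Derivation of the ReLU phase diagram}\label{app:relu}

In this appendix, we prove Theorem \ref{thm:relu}. Since $u_-=-\infty$, Lemma \ref{lem:one} gives $N\le1$ at every minimizer.

\paragraph{The threshold.} If $N=1$, then \eqref{eq:stat} with $F(r)=r(1-r)$ shows that the sorted odds are $(b,1-b,\ldots,1-b)$, with $0<b<1/2$, $p=b(1-b)<\alpha$, and $\tau=T(b)$. In particular, $\tau<v(1/2)v(1)^{L-1}=\bar\tau/6$.

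If $N=0$, then $u_d\le\theta-Lu_+$, so $H\to\infty$ as $\theta\to-\infty$. For $\tau<\bar\tau$, however, the configuration with $r_2=\cdots=r_L=1$ and $u_d=0$ costs less than $2\log2$. So all minimizers have $N=1$ when $\tau$ is small. By Lemma \ref{lem:mono}, there is a $\tau_1\in(0,\bar\tau/6]$ such that $N=1$ for all minimizers below $\tau_1$, and $N=0$ for all minimizers above it. Part 1 follows from Lemma \ref{lem:one} and Proposition \ref{prop:ldp}.

\paragraph{The choice of root.} Write $m(r)=du/dr=3/r-1/(1+r)$, which is positive and decreasing. On the interval $\{0<b<1/2,\ p<\alpha\}$, the variable $p=b(1-b)$ increases with $b$, and
\begin{align}
D(b)\equiv\frac{d\log T}{dp}&=\frac{m(b)-(L-1)m(1-b)}{1-2b}-\frac1{\alpha-p}\label{eq:D1}\\
&=\left(\frac3p-\frac1{2+p}\right)-\frac1{\alpha-p}-(L-2)\frac{m(1-b)}{1-2b}.\label{eq:D2}
\end{align}
By \eqref{eq:D2}, $D$ decreases strictly from $D(0^+)=\infty$. Hence $\{D\ge0\}$ is an initial interval, on which $T$ increases strictly from zero.

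At a minimizer with $N=1$, the second derivatives of the costs of the sparse layer, a dense layer, and the output layer are, respectively,
\begin{align}
\gamma_1=-\frac{1-2b}{m(b)},\qquad \gamma_2=\frac{1-2b}{m(1-b)},\qquad \gamma_d=\alpha-p.
\end{align}
Let $S=(L-1)/\gamma_2+1/\gamma_d>0$. The direction $(-S,1/\gamma_2,\ldots,1/\gamma_2,1/\gamma_d)$ respects the constraint, and the second variation along it is $\gamma_1S^2+S$. This must be non-negative, so $1/|\gamma_1|-S\ge0$. By \eqref{eq:D1}, this says exactly that $D(b)\ge0$. Therefore $b$ is the smallest positive root of $T(b)=\tau$.

Moreover, \eqref{eq:D1} gives $3/b\ge m(b)\ge(L-1)m(1)=5(L-1)/2$. Part 2 now follows from Proposition \ref{prop:ldp} and exchangeability.

\paragraph{The order of the transition.} Above $\tau_1$, all limiting odds are at least $1/2$. Continuity thus requires $b\to1/2$ as $\tau\uparrow\tau_1$, with $p<\alpha$ and $D(b)\ge0$ throughout. By \eqref{eq:D2}, this forces $L=2$, $\alpha>1/4$, and
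\begin{align}
12-\frac49-\frac1{\alpha-1/4}\ge0,\qquad\text{that is,}\qquad\alpha\ge\frac{35}{104}.
\end{align}
Conversely, under these conditions $T$ increases on $(0,1/2]$. Stationary points with $N=1$ then have $\tau<T(1/2)$, while those with $N=0$ have $\tau=(1-F(r)/\alpha)v(r)^2\ge T(1/2)$. So $\tau_1=T(1/2)=(1-1/(4\alpha))/144$, and both branches tend to odds $1/2$ there. Since $\bar\tau=1/4$, this proves part 3. \qed

\section{Derivation of the leaky ReLU phase diagram}\label{app:leaky}

In this appendix, we prove Theorem \ref{thm:leaky}. If $a=1$, the counts $k_\ell$ are independent of $V$, so $R_\ell\to1$. If $a_c\le a<1$, then $H$ is strictly convex by Lemma \ref{lem:convex}. Its minimizer is unique, hence symmetric in the hidden layers, and part 1 follows.

Now let $0<a<a_c$. As $r$ increases from $a$, the function $F$ falls from $1$ to $F(r_-)>0$, rises to $F(r_+)$, and then falls to $-\infty$. For fixed $r<1$, $F$ increases with $a$, and at $a=a_c$ it decreases with $r$. Since $r_+>\omega^2$,
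\begin{align}
F(r_+)<F(\omega^2)\big|_{a=a_c}=\frac{\omega^{-2}+\omega^2}{\omega^{-5}-\omega^5}=\frac3{11}.
\end{align}

\paragraph{The common tangent.} Write $J_p(u)=J(u)+pu$. For $p<1$, this function diverges at both ends of the real line. Its only possible local minima are the critical point $A(p)\le u_-$, which exists for $p\ge F(r_-)$, and the critical point $B(p)\ge u_+$, which exists for $p\le F(r_+)$. When both exist,
\begin{align}
J_p(A(p))-J_p(B(p))=\int_{A(p)}^{B(p)}(F-p)\,du.
\end{align}
This difference is positive at $p=F(r_-)$ and negative at $p=F(r_+)$, and its derivative in $p$ is $A(p)-B(p)<0$. It therefore has a unique zero $\alpha_c\in(F(r_-),F(r_+))\subset(0,3/11)$. For $p<\alpha_c$, the only global minimizer of $J_p$ is $B(p)$. For $p=\alpha_c$, there are exactly two, $A_*<u_-$ and $B_*>u_+$.

On the constraint set, we have for any $p<\alpha$
\begin{align}\label{eq:separate}
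H(\mathbf u)+p\theta=\sum_{\ell=1}^LJ_p(u_\ell)+\bigl[\alpha Q(u_d)+pu_d\bigr],
\end{align}
and the bracket is minimized only at $u_d=\log(1-p/\alpha)$. If some feasible point minimizes each term separately, then $\mathcal M(\theta)$ consists exactly of the feasible points that do so.

\paragraph{The case $\alpha\le\alpha_c$.} As $p$ runs over $(-\infty,\alpha)$, the quantity $LB(p)+\log(1-p/\alpha)$ decreases continuously from $\infty$ to $-\infty$. Choose $p$ so that it equals $\theta$. By \eqref{eq:separate}, the unique minimizer has $u_1=\cdots=u_L=B(p)$, so the posterior is balanced.

\paragraph{The case $\alpha>\alpha_c$.} For $j=0,\ldots,L$, apply \eqref{eq:separate} with $p=\alpha_c$ at
\begin{align}
\theta^{(j)}=jA_*+(L-j)B_*+\log(1-\alpha_c/\alpha).
\end{align}
Every minimizer has $j$ hidden coordinates equal to $A_*$ and the rest equal to $B_*$. By upper semicontinuity, $N=j$ on $\mathcal M(\theta)$ for all $\theta$ near $\theta^{(j)}$.

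For $j=1,\ldots,L$, let $\log\tau_j$ be the supremum of those $\theta$ at which some minimizer has $N\ge j$. By Lemma \ref{lem:mono}, $\theta^{(j)}<\log\tau_j<\theta^{(j-1)}$, and every minimizer has $N=j$ when $\tau_{j+1}<\tau<\tau_j$. As $\mathcal M(\theta)$ is compact, the $j$ sparse odds are bounded away from $r_+$ uniformly over minimizers. The other odds are equal and at least $r_+$, by Lemma \ref{lem:one}. Proposition \ref{prop:ldp} completes the proof. \qed

\section{Derivation of the law of a finite bottleneck}\label{app:finite}

In this appendix, we prove Theorem \ref{thm:finite}. Let $Y=\tau/V$. The posterior is proportional to the measure $\nu(\mathcal A)=c_n\E[\mathbf 1_{\mathcal A}\,e^{-n_dQ(\log Y)/2}]$, with $c_n$ as in \eqref{eq:outdens}. Fix $\epsilon\in(0,1/4)$. Let $\mathcal G_i$ be the event that $|Y-1|\le\epsilon$ and that $X_\ell$ and $k_\ell/n$ are within $\epsilon$ of $1/2$ for every hidden layer $\ell\ne i$. On $\mathcal G_i$, we have $X_i=\mathcal O(\tau)$, so these events are disjoint for large $n$.

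\paragraph{The complement has mass $o(2^{-n})$.} Choose $M>0$ with $\alpha Q(-M)>4$. For large $n$, the event $Y<e^{-M}$ has mass at most $c_ne^{-n}$. Outside it, some layer satisfies $X_i\le\delta_n\equiv(e^M\tau)^{1/L}\to0$. By Chernoff's bound, this has prior probability at most $e^{-nI(\delta_n)/2}=2^{-n}e^{o(n)}$.

If $\mathcal G_i$ also fails, there are two possibilities. Either another layer deviates by more than $\epsilon$, which is an independent event of exponentially small prior probability, or $|Y-1|>\epsilon$, in which case the weight is exponentially small. Both contribute $o(2^{-n})$.

\paragraph{The mass of $\mathcal G_1$.} Given $k_1=k\ge1$, the variable $nX_1/2$ has a gamma law of shape $k/2$. The density of $\log X_1$ at $u$ is thus $\xi^{k/2}e^{-\xi}/\Gamma(k/2)$, with $\xi=ne^u/2$. Change the integration variable from $\log X_1$ to $\log Y$, which has unit Jacobian. By \eqref{eq:outdens},
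\begin{align}
2^n\nu(\mathcal G_1,\,k_1=k)=\binom nk\,\tilde\E\left[\mathbf 1_{\mathcal G_1}\frac{\xi^{k/2}e^{-\xi}}{\Gamma(k/2)}\right],\qquad\xi=\frac{n\tau}{2X_2\cdots X_LY}.
\end{align}
Under $\tilde\E$, layers $2,\ldots,L$ follow the prior and $n_dY$ is an independent $\chi^2_{n_d}$ variable. In probability, $\mathbf 1_{\mathcal G_1}\to1$ and $n^2\xi\to z^2$. On $\mathcal G_1$, we have $n^2\xi\le C^2$ for a constant $C$. The displayed quantity therefore tends to $z^k/(k!\,\Gamma(k/2))$, and is bounded by the summable sequence $C^k/(k!\,\Gamma(k/2))$. The value $k_1=0$ has zero mass. The same holds for each $\mathcal G_i$, and $\epsilon$ is arbitrary, so normalizing proves the theorem. \qed

\section{Derivation of the results for gradients and noisy targets}\label{app:grad}

\paragraph{Proof of Proposition \ref{prop:grad}.} We use the symmetrization of \cite{hn}. Fix an activation pattern, encoded by diagonal matrices $D_1,\ldots,D_L$ with entries in $\{1,a\}$. We may assume that every $D_\ell\ne0$, as the gradient vanishes otherwise. Define
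\begin{align}
\mathbf z_\ell=W_\ell D_{\ell-1}\cdots D_1W_1\mathbf x,\qquad P=W_dD_LW_L\cdots D_1W_1.
\end{align}
Almost surely, no coordinate of $\mathbf z_1,\ldots,\mathbf z_L$ vanishes. The network has the given pattern exactly when these $nL$ coordinates have the prescribed signs, and its gradient is then $P^\top$.

For diagonal sign matrices $S_\ell$, with $S_0$ and $S_d$ the identity, the map $W_\ell\mapsto S_\ell W_\ell S_{\ell-1}$ preserves the prior, fixes $P$, and sends $\mathbf z_\ell$ to $S_\ell\mathbf z_\ell$. The signs are therefore uniform and independent of $P$. So the pattern has probability $2^{-nL}$, and conditionally on it the gradient has the unconditional law of $P^\top$. Multiplying out from the last layer, this is the law of
\begin{align}
\sigma_1\cdots\sigma_d\,\Vert D_1\mathbf g_1\Vert\cdots\Vert D_L\mathbf g_L\Vert\,\mathbf g_0
\end{align}
for independent standard Gaussian vectors, with $\mathbf g_0\in\R^{n_0}$. Since $\Vert D_\ell\mathbf g_\ell\Vert^2$ has the law of $nX_\ell$ given $k_\ell$, this is the model \eqref{eq:product} with $n_0$ outputs. \qed

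\paragraph{Noise.} The case $a=1$ is again immediate. For $a<1$, Gaussian noise replaces $V$ by $V+\eta$ in \eqref{eq:weight}. As in Appendix \ref{app:conc}, $(X_1,\ldots,X_L)$ concentrates on the minimizers of
\begin{align}
H_\eta(\mathbf v)=\sum_{\ell=1}^LI(v_\ell)+\alpha Q\bigl(\theta-\log(v_1\cdots v_L+\eta)\bigr),\qquad\mathbf v\in[0,\infty)^L,
\end{align}
and each positive $v_\ell$ determines the odds of its layer. If $a\ge a_c$, all $v_\ell$ are positive, and replacing unequal $v_\ell$ by their geometric mean strictly lowers $H_\eta$. Every minimizer is then symmetric.

For any $a$, $H_\eta$ is jointly lower semicontinuous in $(\mathbf v,\eta)$, is bounded below by $\sum_\ell I(v_\ell)$, and tends pointwise to $H_0$. Its minimizers thus lie in any given neighborhood of those of $H_0$ when $\eta$ is small, so a gap between the layers persists. \qed

\section{Derivation of the results on infinite divisibility}\label{app:id}

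In this appendix, we prove Theorem \ref{thm:id}.

\paragraph{The divisible cases.} By \eqref{eq:product}, $\mathbf h_d$ has the law of a Brownian motion evaluated at the independent time $\varkappa^2V$. It is therefore infinitely divisible whenever $V$ is. We use two published facts:
\begin{enumerate}
\item A product of independent gamma variables is infinitely divisible \cite[Chapter 5]{bondesson}.
\item The product of a gamma variable of shape $2$ and an independent non-negative variable is infinitely divisible \cite{kristiansen}.
\end{enumerate}
The first covers $a=1$. In polar coordinates, $X_1$ is a $\chi^2_n$ variable times an independent factor, and for $n<4$ a $\chi^2_n$ variable is a $\chi_4^2$ variable times an independent beta variable. So the second fact covers $n\le4$. For $L=1$, $nV$ is a sum of $n$ independent copies of the variable $V$ for $n=1$.

\paragraph{A limiting characteristic function.} Let $a<a_c$ and $L\ge2$. Marginals of infinitely divisible laws are infinitely divisible, so it suffices to treat $n_d=1$. The characteristic function of the prior is $\varphi_n(q)=\E e^{-\varkappa^2q^2V/2}$. By Varadhan's lemma,
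\begin{align}\label{eq:limitcf}
\varphi_n\left(\frac{\sqrt n\,q}{\varkappa}\right)^{2/n}\to e^{-f(q^2)},\qquad f(s)=\min_{\mathbf v\in[0,\infty)^L}\left[\sum_{\ell=1}^LI(v_\ell)+s\,v_1\cdots v_L\right].
\end{align}
Suppose that the prior is infinitely divisible for infinitely many $n$. For those $n$, the left side of \eqref{eq:limitcf} is a characteristic function. Since $0\le f(s)\le s\bar\tau$, the limit is continuous at zero. By L\'evy's continuity theorem, $e^{-f(q^2)}$ is a characteristic function.

\paragraph{Analyticity near zero.} Minimizers in \eqref{eq:limitcf} satisfy $\sum_\ell I(v_\ell)\le s\bar\tau$, so they tend to $(v(1),\ldots,v(1))$ as $s\downarrow0$. For small $s$, they solve
\begin{align}
I'(v_\ell)+s\prod_{j\ne\ell}v_j=0\qquad(\ell=1,\ldots,L).
\end{align}
As $I''>0$, the analytic implicit function theorem gives a locally unique solution, which is analytic in $s$ near zero and, by uniqueness, symmetric. Hence $f$ extends analytically to a neighborhood of zero. Writing the solution as $v_\ell=v(r)$, the equations read $s\,v(r)^L=F(r)$. Thus
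\begin{align}\label{eq:branch}
f\left(\frac{F(r)}{v(r)^L}\right)=L\,I(v(r))+F(r)
\end{align}
for all $r$ in some interval $(1-\epsilon,1)$.

\paragraph{The contradiction.} A characteristic function that is analytic near the origin is analytic in a horizontal strip containing the real axis \cite[Theorem 7.1.1]{lukacs}. So $f$ is real-analytic on $(0,\infty)$. Since $F>0$ on $(a,1)$, both sides of \eqref{eq:branch} are real-analytic on $(a,1)$, and the identity holds on this whole interval.

Take $r=\omega^2$ and $v=v(\omega^2)$. Then \eqref{eq:branch} says that $(v,\ldots,v)$ attains the minimum in \eqref{eq:limitcf} for $s=F(\omega^2)/v^L$. But $J''(\log v)<0$ by Lemma \ref{lem:convex}. Replacing two coordinates by $ve^{\delta}$ and $ve^{-\delta}$, for small $\delta>0$, preserves the product and strictly lowers the sum of the costs. This is a contradiction, so the prior is infinitely divisible for only finitely many $n$. \qed

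\end{document}
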